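# On the local solutions of smooth exact penalty functions for nonlinear discrete programming problems, with a golden ratio threshold for maximum cut

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear discrete programming; Exact and smooth penalty function; Second-order stationary point; Approximation ratio; Maximum cut

## Abstract

We consider discrete programs in $n$ finite-valued variables whose objective, to be maximized, is a nonnegatively weighted sum of nonnegative terms from a fixed finite family. We study penalty functions that are twice continuously differentiable, affine in the weights, and exact on every instance. For every family, we characterize the best fraction $\rho$ of the optimum that such a function can guarantee at all of its second-order stationary points. Polynomially many variables suffice for $\rho-\varepsilon$, while $\rho+\varepsilon$ cannot be reached with fewer than $e^{\Omega(n)}$ variables. For maximum cut the threshold is $(\sqrt5-1)/2=0.618\ldots$, and an explicit function of $6n+1$ variables attains it. If exactness is also required for negative edge weights, no function of subexponentially many variables guarantees $1/2+\varepsilon$, and neither does any discrete local search with fixed neighborhoods of subexponential size. No complexity-theoretic assumption is used.

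## 1. Introduction

Decision problems in engineering, finance and advertising often involve variables with finitely many admissible values. Branching and cutting methods solve them globally, but become expensive as the number of variables grows. A long-standing alternative is to pass to an equivalent continuous problem and apply a local method of nonlinear programming [3,4].

Exact penalty functions are a standard tool for this purpose. Huyer and Neumaier [2] constructed one that needs a single additional variable and no derivatives of the data. It is smooth where that variable is positive; see also [5]. Ma and Zhang [1] adapted it to mixed discrete programming and applied it to search engine advertising. They chose their description of the discrete set in order to keep smoothness and to avoid adding local optima.

Behind these choices lies a question which exactness theorems leave open. Equality of optimal values says nothing about the point at which a local method stops. How good can all local solutions of a smooth exact penalty function be, and how much do additional variables help?

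Earlier answers concern particular formulations. Second-order points of a box formulation of maximum cut correspond to cuts that are optimal under single flips [7]. Other formulations are compared with local search in [8,9]. Levin, Kileel and Boumal [6] characterize when a given parametrization preserves stationarity. Inexact low-rank relaxations [10] have good local solutions: for maximum cut, rank $k$ guarantees $0.878(1-1/(k-1))$ after rounding [11]; see also [12]. Steinerberger [13] introduced nearly exact energies, observed that they become harder to optimize, and asked which have good landscapes. We know of no earlier limit on the quality of local solutions that applies to all smooth exact formulations of these problems.

We study the problem

$$
\max\ f_w(y)=\sum_{C=(\pi,I)}w_C\,\pi(y_I),\qquad y\in D^n. \tag{P}
$$

Here $D$ is finite, and $\pi$ ranges over a fixed finite family $\Gamma$ of nonzero functions $D^r\to[0,1]$. The index $I$ ranges over the $r$-tuples of distinct variables, and $w\ge0$. This is the general weighted maximum constraint satisfaction problem. It is a special case of the mixed discrete problem of [1].

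Theorem 1 answers the question for every $\Gamma$, for exact $C^2$ functions that are affine in $w$, with local solutions understood as second-order stationary points. There is a constant $\rho(\Gamma)$, given by a variational formula, which can be approached with $O(n^r)$ variables. Exceeding it by any fixed amount requires exponentially many variables.

We then apply the theory to maximum cut. The best ratios available at subexponential size are as follows.

| Method | Ratio at local solutions | Source |
|---|---|---|
| Local search with fixed neighborhoods | at most $1/2+o(1)$ | Theorem 3 |
| Smooth penalty, exact for all real weights | at most $1/2+o(1)$ | Theorem 3 |
| Smooth penalty, exact for nonnegative weights | $(\sqrt5-1)/2$, asymptotically sharp | Theorem 2 |
| Smooth inexact relaxation with rounding | at least $0.878-\varepsilon$ | [11,14] |

Thus a smooth exact formulation can be strictly better than every discrete local search of subexponential size. Exactness nevertheless has a definite cost.

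The closest results in spirit are those of Chan, Lee, Raghavendra and Steurer [17] and of Lee, Raghavendra and Steurer [18], who reduce arbitrary linear and semidefinite relaxations to canonical ones. We borrow their random planting of small instances, and from [18] the use of matrix exponentials of high entropy. For linear relaxations of maximum cut, subexponential size is stronger than polynomial size [17,19], whereas here it is not. Our construction for maximum cut uses the threshold rounding of Trevisan [15], whose recursive algorithm has ratio at least $0.614$ [16], and the Hessian argument of [11].

Section 2 gives the definitions and the main theorem. Section 3 constructs the penalty function, and Section 4 proves that it cannot be improved. Section 5 treats maximum cut, and Section 6 concludes.

## 2. Smooth exact penalty functions

Let $T_n$ be the set of terms $C=(\pi,I)$ on $n$ variables. An *instance* is a vector $w\in\mathbb R_+^{T_n}$. Put $|w|=\sum_Cw_C$ and $x(y)=(\pi(y_I))_{C\in T_n}$, so that $f_w(y)=\langle w,x(y)\rangle$. Write $\mathrm{OPT}(w)=\max f_w$, and let

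$$
K_v=\{w\ge0:\ f_w(v)=\mathrm{OPT}(w)\},\qquad 
\Pi=\operatorname{conv}\{x(y):y\in D^n\}-\mathbb R_+^{T_n}.
$$

The polyhedral cone $K_v$ is the normal cone of the polyhedron $\Pi$ at $x(v)$.

**Definition 1.** Let $p:\mathbb R^N\to\mathbb R^{T_n}$ and $P:\mathbb R^N\to[0,\infty)$ be of class $C^2$ and independent of $w$. Put

$$
F_{w,\sigma}(z)=-\langle w,p(z)\rangle+\sigma P(z).
$$

The pair $(p,P)$ is *exact* if, for each instance $w$ and all sufficiently large $\sigma$, the minimum of $F_{w,\sigma}$ exists and equals $-\mathrm{OPT}(w)$.

A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite there. The pair *guarantees* $\rho$ if, for each instance $w$ and all sufficiently large $\sigma$, every second-order stationary point satisfies $-F_{w,\sigma}(z)\ge\rho\,\mathrm{OPT}(w)$.

No algebraic form or efficient evaluation of $p$ and $P$ is assumed.

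Definition 1 depends on (P) only through the function $\mathrm{OPT}$. We may therefore delete a value from $D$ whenever this changes the optimal value of no instance of any size. From now on we assume that no value can be deleted, so that $\Gamma$ is a *core* (compare [20]). We also assume $q=|D|\ge2$, since otherwise $\mathrm{OPT}$ is linear and a constant $p$ guarantees $1$. A uniformly random $y$ shows that

$$
\mathrm{OPT}(w)\ge\gamma|w|, \tag{1}
$$

where $\gamma>0$ is the least mean value of a function in $\Gamma$.

**Lemma 1.** *There are an integer $k_0$, a point $v^\circ\in D^{k_0}$ that uses every value at least $r$ times, and an instance $w^\circ$ on $k_0$ variables such that $w^\circ\pm e_C\in K_{v^\circ}$ for every unit vector $e_C$, $C\in T_{k_0}$.*

**Proof.** For each $\alpha\in D$, some instance has the property that all its optimal solutions use $\alpha$. Take the disjoint union of $r$ copies of each of these instances. All its optimal solutions use every value at least $r$ times, and the same holds for nearby instances.

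Choose a nearby instance with positive weights that lies on none of the hyperplanes $\langle w,x(y)-x(y')\rangle=0$ with $x(y)\ne x(y')$. An optimal solution $v^\circ$ of this instance remains optimal under all small changes of the weights. A large multiple of the instance serves as $w^\circ$. ∎

Call $v\in D^n$ *balanced* if it uses every value at least $n/(2q)$ times. Suppose that $v'$ is optimal for a weight vector $w'$ on $k$ variables. An injection $\phi:[k]\to[n]$ with $v\circ\phi=v'$ transports $w'$ to a weight vector on $n$ variables for which $v$ is optimal. We call this a *copy* of $(w',v')$.

If $v$ is balanced and $n\ge2qk_0$, every tuple $I$ lies in some copy of $(w^\circ,v^\circ)$. By Lemma 1, $K_v$ then has nonempty interior.

**Lemma 2.** *Let $(p,P)$ be exact. There is $\sigma_0\ge0$ such that*

$$
F_{w,\sigma}\ge-\mathrm{OPT}(w)\quad\text{for all instances }w\text{ and all }\sigma\ge\sigma_0|w|. \tag{2}
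$$

*Fix any such $\sigma_0$. If $v$ is balanced and $n\ge2qk_0$, there is a point $z_v$ with $p(z_v)=x(v)$ and $P(z_v)=0$ that is stationary for every $F_{w,\sigma}$. The matrices*

$$
H_C=\sigma_0\nabla^2P(z_v)-\nabla^2p_C(z_v),\qquad H(w)=\sum_Cw_CH_C
$$

*satisfy $H(w)\succeq0$ for $w\in K_v$. Moreover,*

$$
\nabla^2F_{w,\sigma}(z_v)=H(w)+(\sigma-\sigma_0|w|)\nabla^2P(z_v),\qquad \nabla^2P(z_v)\succeq0. \tag{3}
$$

**Proof.** The finitely many cones $K_y$ cover the orthant. Each is finitely generated, and both $\mathrm{OPT}(w)$ and $|w|$ are linear on it. It therefore suffices to choose $\sigma_0$ so that (2) holds for the generators.

Take $w$ in the interior of $K_v$, and let $z_v$ minimize $F_{w,\sigma}$ for a large $\sigma>\sigma_0|w|$. Comparison with (2) at the parameter $\sigma_0|w|$ gives $P(z_v)=0$. By (2), the linear function $\langle\,\cdot\,,x(v)-p(z_v)\rangle$ is nonnegative on $K_v$. It vanishes at the interior point $w$, so $p(z_v)=x(v)$.

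Hence $z_v$ minimizes $P$, and it minimizes $F_{w',\sigma_0|w'|}$ for every $w'\in K_v$. Since $K_v$ spans the space, the first-order conditions give $\nabla P(z_v)=0$ and $\nabla p(z_v)=0$. The second-order conditions give the remaining claims. ∎

The point $z_v$ represents the solution $v$: it is a global minimizer whenever $v$ is optimal. Its Hessian gives a necessary condition for the optimality of $v$, in the form of a linear matrix inequality in $w$. We now single out the simplest conditions of this kind.

For a signed measure $\nu$ on $D^k$, let $\nu_I\in\mathbb R^{D^r}$ denote its marginal on the tuple $I$.

**Definition 2.** A *kernel* is a family $Q=(Q_{\pi,a})_{\pi\in\Gamma,\,a\in D^r}$ of real symmetric matrices with rows and columns indexed by $D^r$. It is *valid* if

$$
\sum_{C=(\pi,I)}w_C\,\nu_I^{\top}Q_{\pi,v_I}\nu_I\ge0 \tag{4}
$$

for every $k$, every instance $w$ on $k$ variables, every optimal solution $v$ of $w$, and every signed measure $\nu$ on $D^k$.

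Let $\rho(\Gamma)$ be the largest $\rho\in[0,1]$ such that, for each $\eta>0$, some valid kernel satisfies

$$
Q_{\pi,a}(b,b)\le\pi(a)-\rho\,\pi(b)+\eta\qquad(\pi\in\Gamma;\ a,b\in D^r). \tag{5}
$$

The set of such $\rho$ is closed, and the zero kernel shows that it contains $0$.

**Theorem 1.** *Let $\varepsilon>0$.*

*(i) For every $n\ge\max\{r,2\}$ there is an exact pair of class $C^\infty$, with $P$ coercive and $N=O(n^r)$, that guarantees $\rho(\Gamma)-\varepsilon$.*

*(ii) There are $\delta>0$ and $n_0$, depending only on $\Gamma$ and $\varepsilon$, with the following property. Let $n\ge n_0$, let $(p,P)$ be exact with $N\le e^{\delta n}$, and let $v$ be balanced. Then there is an instance $w$ with*

$$
f_w(v)<(\rho(\Gamma)+\varepsilon)\,\mathrm{OPT}(w)
$$

*such that $z_v$ is second-order stationary for $F_{w,\sigma}$ for every $\sigma\ge\sigma_0|w|$.*

*(iii) In (ii), suppose also that $\nabla^2F_{w',\sigma'}(z_v)\succ0$ for some $w'\in K_v$ and some $\sigma'$. Then $w$ can be chosen so that $z_v$ is a strict local minimizer for every $\sigma>\sigma_0|w|$.*

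In (ii), $\sigma_0$ may be the least constant satisfying (2). The poor stationary point is therefore not caused by taking a larger uniform penalty parameter than exactness requires.

## 3. A new exact and smooth penalty function

We attach a quadratic model to each discrete solution and connect these models to an inexact relaxation. The relaxation enters with a weight that vanishes to fourth order at the discrete solutions, so it does not affect their Hessians.

A point is called *second-order maximal* for a function on a manifold if it is second-order stationary for the negative of that function.

**Lemma 3.** *Let $\rho\in\mathbb R$ and $0<\kappa\le1$. Assume the following.*

*(a) There are homogeneous quadratic maps $h_v:\mathbb R^\ell\to\mathbb R^{T_n}$, $v\in D^n$, with $x(v)+h_v(\omega)\in\Pi$ whenever $\|\omega\|\le1$. For each instance $w$, some unit vector $\omega^*$ satisfies*

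$$
\langle w,h_v(\omega^*)\rangle\ge\kappa\,(\rho\,\mathrm{OPT}(w)-f_w(v))\quad\text{for all }v.
$$

*(b) There is a smooth map $g:S\to\Pi$, where $S\subset\mathbb R^{\ell'}$ is a product of unit spheres of positive dimension. For each instance $w$, every second-order maximal point of $\langle w,g\rangle$ has value at least $\rho\,\mathrm{OPT}(w)$.*

*Then some exact $C^\infty$ pair with $P$ coercive and $N=qn+\ell+1+\ell'$ guarantees $\rho$.*

**Proof.** We first work on a product of spheres. The variables are unit vectors $u_1,\dots,u_n\in\mathbb R^D$, a unit vector $(\omega_0,\omega)\in\mathbb R^{1+\ell}$, and $\psi\in S$. Let $\mathbb E_u$ denote expectation over a random $v$ with independent coordinates and $\Pr(v_i=\alpha)=u_{i\alpha}^2$. With $s=\|\omega\|^2$, define

$$
p=(1-s^2)\,\mathbb E_u[x(v)+h_v(\omega)]+s^2g(\psi). \tag{6}
$$

This map takes values in $\Pi$ and attains every $x(v)$. Hence $\max\langle w,p\rangle=\mathrm{OPT}(w)$.

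Consider a second-order maximal point of $V=\langle w,p\rangle$. Put

$$
t=\rho\,\mathrm{OPT}(w),\qquad a=\mathbb E_uf_w(v),\qquad G=\langle w,g(\psi)\rangle.
$$

Let $\lambda$ be the largest eigenvalue of the quadratic form $\mathbb E_u\langle w,h_v(\cdot)\rangle$. By (a), $\lambda\ge\kappa(t-a)$. We show that $V\ge t$.

If $s=0$, the second-order condition in $\omega$ gives $\lambda\le0$. Hence $V=a\ge t$.

If $s>0$, then $\psi$ is second-order maximal for $\langle w,g\rangle$, so $G\ge t$. This settles the case $s=1$.

Let $0<s<1$. A second-order maximal point of a Rayleigh quotient is an eigenvector for the largest eigenvalue. Therefore $V=(1-s^2)(a+\lambda s)+s^2G$, and stationarity in $s$ gives

$$
(1-s^2)\lambda=2s\,(a+\lambda s-G).
$$

If $\lambda\ge0$, then $a+\lambda s\ge G\ge t$. If $\lambda<0$, then $a>t$ and $a+\lambda s\ge a+s\kappa(t-a)\ge t$. In both cases $V\ge t$.

It remains to remove the sphere constraints. Replace each unit vector by a free block $\zeta_j$, which has dimension at least two. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1/2,\infty)$. Set

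$$
\tilde p=\Big(\prod_j\chi(\|\zeta_j\|)\Big)\,p\big((\zeta_j/\|\zeta_j\|)_j\big),\qquad P=\sum_j(\|\zeta_j\|^2-1)^2. \tag{7}
$$

Since $0\in\Pi$, the map $\tilde p$ takes values in $\Pi$, and $(\tilde p,P)$ is exact.

The second derivatives of $\tilde p$ are bounded. If some $\|\zeta_j\|\le1/2$, then $\nabla^2P$ has an eigenvalue at most $-3$, so the point is not second-order stationary for large $\sigma$. Elsewhere $\tilde p$ does not depend on the radii, and stationarity forces all $\|\zeta_j\|=1$. The preceding analysis then applies. ∎

**Proof of Theorem 1(i).** We verify Lemma 3 with $\rho=\rho(\Gamma)-\varepsilon$. Choose a valid kernel satisfying (5) for $\rho(\Gamma)$ and $\eta=\varepsilon\gamma$.

The families of marginals $\omega=(\nu_I)_I$ of signed measures on $D^n$ form a Euclidean space of dimension $\ell\le q^rn^r$. Define

$$
h_v(\omega)_C=-\kappa_0\,\omega_I^\top Q_{\pi,v_I}\omega_I.
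$$

By (4), $h_v(\omega)$ lies in the polar of $K_v$, which is the tangent cone of $\Pi$ at $x(v)$. A polyhedron agrees locally with its tangent cone. Hence a sufficiently small $\kappa_0\in(0,1]$ gives $x(v)+h_v(\omega)\in\Pi$ for all $v$ and all $\|\omega\|\le1$.

Let $n_r$ be the number of tuples $I$. Take the marginals of the point mass at an optimal solution of $w$, and divide by $\sqrt{n_r}$ to obtain a unit vector $\omega^*$. By (5) and (1),

$$
\langle w,h_v(\omega^*)\rangle\ge\frac{\kappa_0}{n_r}\big(\rho(\Gamma)\mathrm{OPT}(w)-f_w(v)-\eta|w|\big)\ge\frac{\kappa_0}{n_r}\big(\rho\,\mathrm{OPT}(w)-f_w(v)\big).
$$

This proves (a).

For (b), write the full-dimensional polytope $\Pi\cap[-1,\infty)^{T_n}$ as $\{x:\langle c_j,x\rangle\le d_j\ \forall j\}$. For large $L$, the body

$$
\Big\{x:\ \sum_j e^{L(\langle c_j,x\rangle-d_j)}\le1\Big\}
$$

lies in this polytope, is within Hausdorff distance $\eta$ of it, and has a smooth, positively curved boundary. Let $g$ be a radial diffeomorphism from the unit sphere onto that boundary. For $w\ne0$, the only second-order maximal point of $\langle w,g\rangle$ is its global maximizer. Its value is at least $\mathrm{OPT}(w)-\eta|w|\ge\rho\,\mathrm{OPT}(w)$. ∎

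## 4. The local consequences of exactness

We now show that a matrix inequality of subexponential size is asymptotically no stronger than a valid kernel.

A *template* is a probability distribution $\mu$ on the triples $(\pi,a,b)\in\Gamma\times D^r\times D^r$. It describes the values $a$ of a current solution and $b$ of a better solution on a random term. Put

$$
\mathrm{val}(\mu)=\mathbb E_\mu\pi(a),\qquad \mathrm{opt}(\mu)=\mathbb E_\mu\pi(b).
$$

The template is *stable* if $\mathbb E_\mu Q_{\pi,a}(b,b)\ge0$ for every valid kernel.

Section 5 also needs a variant. A kernel is *sign-valid* if (4) holds for all real weight vectors $w$ and their optimal solutions. A template is *sign-stable* if the same expectation is nonnegative for every sign-valid kernel.

**Proposition 1.** *Let $\mu$ be stable and $\varepsilon>0$. There are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $v\in D^n$ be balanced. Let $H_C$, $C\in T_n$, be symmetric matrices of order $N\le e^{\delta n}$ such that $H(w)=\sum_Cw_CH_C\succeq0$ on $K_v$. Then some instance $w$ satisfies*

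$$
H(w)\succeq0,\qquad f_w(v)\le\mathrm{val}(\mu)+\varepsilon,\qquad \mathrm{OPT}(w)\ge\mathrm{opt}(\mu)-\varepsilon. \tag{8}
$$

*The same conclusion holds for a sign-stable $\mu$, provided that $H(w)\succeq0$ for all real $w$ for which $v$ is optimal.*

**Proof.** Suppose the claim is false. Then there is a sequence of counterexamples with $n\to\infty$ and $\log N=o(n)$. We derive from it a kernel that contradicts stability. Constants in $O(\cdot)$ are independent of $n$, $v$ and $H$.

*Step 1: normalization.* For $a\in D^r$, let $\mathcal I_a$ be the set of tuples $I$ with $v_I=a$. Let $R_I$ be the average of $H$ over the copies of $(w^\circ,v^\circ)$ whose variables include $I$. Lemma 1 gives

$$
-R_I\preceq H_{\pi,I}\preceq R_I. \tag{9}
$$

Let $\bar w$ be the average of all copies, so that $|\bar w|=|w^\circ|$. The permutations of variables that preserve $v$ act transitively on the copies. Hence, for each $a$, the average of $R_I$ over $\mathcal I_a$ equals $H(\bar w)$.

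A vector in the null space of $H(\bar w)$ is annihilated by every $R_I$, and by (9) also by every $H_C$. We discard this null space and apply a congruence. If nothing remains, then $H=0$ and any typical instance of Step 2 satisfies (8). We may therefore assume

$$
\operatorname*{avg}_{I\in\mathcal I_a}R_I=H(\bar w)=\mathrm{Id}\qquad(a\in D^r). \tag{10}
$$

*Step 2: a random instance.* Choose $\beta$ uniformly in $D^n$, and set

$$
w(\beta)_{\pi,I}=\frac{q^r\mu(\pi,v_I,\beta_I)}{|\mathcal I_{v_I}|},\qquad M(\beta)=H(w(\beta)).
$$

The random variables $f_{w(\beta)}(v)$ and $f_{w(\beta)}(\beta)$ have means $\mathrm{val}(\mu)$ and $\mathrm{opt}(\mu)$. Changing one coordinate of $\beta$ changes each by $O(1/n)$, so their variances are $O(1/n)$. For large $n$, both lie within $\varepsilon/2$ of their means with probability at least $1/2$. Call such a $\beta$ *typical*.

Put $\eta=\varepsilon/(2|w^\circ|)$. If $M(\beta)\succeq-\eta\,\mathrm{Id}$ for some typical $\beta$, then $w(\beta)+\eta\bar w$ satisfies (8). Since we have a counterexample,

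$$
\Pr\{\lambda_{\min}(M(\beta))<-\eta\}\ge1/2. \tag{11}
$$

*Step 3: a direction of negative curvature that depends weakly on each coordinate.* Define

$$
Z(t)=\mathbb E\operatorname{tr}e^{-tM(\beta)},\qquad \theta=\frac{2\log(2N)}{\eta},\qquad \xi(\beta)=\frac{e^{-\theta M(\beta)/2}}{\sqrt{Z(\theta)}}.
$$

Then $\theta=o(n)$ and $\mathbb E\|\xi\|_F^2=1$. The function $\log Z$ is convex, $Z(0)=N$, and (11) gives $Z(\theta)\ge e^{\theta\eta}/2$. Therefore

$$
\mathbb E\operatorname{tr}(\xi M\xi)=-(\log Z)'(\theta)\le-\frac{\theta\eta-\log(2N)}{\theta}=-\frac\eta2. \tag{12}
$$

Let $\beta^{(i)}$ be obtained by resampling the coordinate $\beta_i$. By (9),

$$
\pm\big(M(\beta)-M(\beta^{(i)})\big)\preceq B_i:=q^r|\Gamma|\sum_{I\ni i}\frac{R_I}{|\mathcal I_{v_I}|}.
$$

By (10), $\sum_iB_i=rq^{2r}|\Gamma|\,\mathrm{Id}$.

We use a trace inequality of the kind that appears in the method of exchangeable pairs [21]. For symmetric matrices $A$ and $A'$,

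$$
\|e^{A/2}-e^{A'/2}\|_F^2\le\tfrac14\operatorname{tr}\big[(A-A')(e^A-e^{A'})\big].
$$

For scalars this is the Cauchy–Schwarz inequality applied to $\frac12\int e^{t/2}dt$. For matrices, each side is the sum of the corresponding scalar expressions over pairs of eigenvalues, weighted by the squared inner products of the eigenvectors.

Apply it to $A=-\theta M(\beta)$ and $A'=-\theta M(\beta^{(i)})$. The right side is at most $\frac\theta4\operatorname{tr}[B_i(e^A+e^{A'})]$. With $\Delta_i=\xi(\beta)-\xi(\beta^{(i)})$, we obtain

$$
\sum_{i=1}^n\mathbb E\|\Delta_i\|_F^2\le\frac\theta2\sum_{i=1}^n\mathbb E\operatorname{tr}(B_i\xi^2)=O(\theta)=o(n). \tag{13}
$$

*Step 4: the kernel.* Let $\xi^{I,b}(\beta)$ be the value of $\xi$ after the coordinates $\beta_I$ are overwritten by $b$. Define

$$
Q^{(n)}_{\pi,a}(b,b')=\operatorname*{avg}_{I\in\mathcal I_a}\mathbb E\operatorname{tr}\big(\xi^{I,b}H_{\pi,I}\,\xi^{I,b'}\big).
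$$

These matrices are symmetric. Write $\|A\|_I^2=\operatorname{tr}(A^\top R_IA)$. From (9),

$$
|\operatorname{tr}(A^\top H_{\pi,I}A')|\le\|A\|_I\|A'\|_I. \tag{14}
$$

Overwriting $\beta_I$ has the same effect as conditioning on an event of probability $q^{-r}$. Hence (10) gives

$$
\operatorname*{avg}_{I\in\mathcal I_a}\mathbb E\|\xi^{I,b}\|_I^2\le q^r. \tag{15}
$$

All entries of $Q^{(n)}$ are therefore bounded by $q^r$. Pass to a subsequence along which $Q^{(n)}\to Q$. By the definition of $w(\beta)$, the left side of (12) equals $\mathbb E_\mu Q^{(n)}_{\pi,a}(b,b)$. Thus

$$
\mathbb E_\mu Q_{\pi,a}(b,b)\le-\eta/2. \tag{16}
$$

*Step 5: the limit is valid.* Fix an instance $w'$ on $k$ variables, an optimal solution $v'$, and a signed measure $\nu$ on $D^k$. Choose an injection $\phi:[k]\to[n]$ with $v\circ\phi=v'$, uniformly and independently of $\beta$. For $y\in D^k$, let $\xi^{\phi,y}$ be the value of $\xi$ after each $\beta_{\phi(j)}$ is overwritten by $y_j$.

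The map $H$ is positive semidefinite on each copy of $(w',v')$. Testing it on $\sum_y\nu(y)\xi^{\phi,y}$ gives

$$
\sum_{C=(\pi,I)}w'_C\sum_{y,y'}\nu(y)\nu(y')\,\mathbb E\operatorname{tr}\big(\xi^{\phi,y}H_{\pi,\phi(I)}\,\xi^{\phi,y'}\big)\ge0. \tag{17}
$$

We claim that, in the term indexed by $I$, we may replace $\xi^{\phi,y}$ by $\xi^{\phi(I),y_I}$ with an error that tends to zero. Pass from the latter to the former by overwriting the coordinates $\phi(j)$, $j\notin I$, one at a time. For fixed $\phi$, each difference is distributed, up to sign, as $\Delta_{\phi(j)}$ conditioned on an event of probability at least $q^{-k}$. Hence

$$
\mathbb E\|\xi^{\phi,y}-\xi^{\phi(I),y_I}\|_{\phi(I)}^2\le kq^k\sum_{j\notin I}\mathbb E\|\Delta_{\phi(j)}\|^2_{\phi(I)}.
$$

The tuple $\phi(I)$ is uniform on $\mathcal I_{v'_I}$. Given this tuple, $\phi(j)$ is uniform on at least $n/(4q)$ indices when $n$ is large. By (10) and (13),

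$$
\mathbb E\|\Delta_{\phi(j)}\|^2_{\phi(I)}\le\frac{4q}{n}\sum_{i=1}^n\operatorname*{avg}_{J\in\mathcal I_{v'_I}}\mathbb E\|\Delta_i\|_J^2=\frac{4q}n\sum_{i=1}^n\mathbb E\|\Delta_i\|_F^2=o(1).
$$

Together with (14), (15) and the Cauchy–Schwarz inequality, this proves the claim. The expectation in (17) therefore tends to $Q_{\pi,v'_I}(y_I,y'_I)$, and (17) becomes (4).

So $Q$ is valid, and (16) contradicts stability. Under the stronger hypothesis on $H$, Step 5 applies to all real $w'$. Then $Q$ is sign-valid, and (16) contradicts sign-stability. ∎

**Proof of Theorem 1(ii) and (iii).** If $\rho(\Gamma)=1$, any nonzero $w\in K_v$ proves (ii). Otherwise choose $\rho'$ with $\rho(\Gamma)<\rho'<\min\{1,\rho(\Gamma)+\varepsilon\}$.

Consider the convex cone of vectors, indexed by $(\pi,a,b)$, that dominate the diagonal of some valid kernel coordinatewise. By the definition of $\rho(\Gamma)$, its closure does not contain the vector $(\pi(a)-\rho'\pi(b))$. A separating functional is nonnegative, because the cone contains the orthant. After normalization it is a stable template with $\mathrm{val}(\mu)<\rho'\,\mathrm{opt}(\mu)$.

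Apply Proposition 1, with a sufficiently small error, to the matrices of Lemma 2. We obtain an instance with $H(w)\succeq0$ and $f_w(v)<\rho'\,\mathrm{OPT}(w)$. Now (3) proves (ii).

Under the hypothesis of (iii), the positive semidefinite matrices $H(w')$ and $\nabla^2P(z_v)$ have no common nonzero null vector. Add a small positive multiple of $w'$ to $w$. The strict inequality in (ii) persists, and (3) is positive definite for $\sigma>\sigma_0|w|$. ∎

**Remark 1.** Part (ii) also covers formulations in which $z$ is subject to fixed $C^2$ constraints that satisfy the linear independence constraint qualification at $z_v$. Near that point the feasible set is diffeomorphic to a neighborhood of $0$ in $\mathbb R^{N_1}\times\mathbb R_+^{N_2}$, with $N_1+N_2\le N$. Replace the nonnegative coordinates by squares and repeat Lemma 2. The conclusion is then that $z_v$ is a KKT point whose Lagrangian Hessian is positive semidefinite on the tangent space of the active constraints.

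## 5. Applications to the maximum cut problem

Let $D=\{-1,1\}$, and let $\Gamma$ consist of $\pi(a)=\mathbf 1[a_1\ne a_2]$. Then (P) is the maximum cut problem. As a stylized advertising example, advertisers are divided between two result pages, and a premium $w_{ij}$ is earned when the rivals $i$ and $j$ appear on different pages.

We merge the terms $(i,j)$ and $(j,i)$ into one edge. A penalty function for edge weights is also one for ordered terms, so the preceding results apply. Put

$$
\tau=\frac{\sqrt5-1}{2},\qquad\text{so that}\qquad \tau^2=1-\tau,\quad \frac1\tau=1+\tau.
$$

**Lemma 4.** *Define*

$$
h_v(\omega)_{ij}=\frac{(\omega_i-\omega_j)^2}{4}-\pi(v_i,v_j)\,\frac{\omega_i^2+\omega_j^2}{2\tau}.
$$

*Then $x(v)+h_v(\omega)\in\Pi$ for all $v$ and all $\omega\in[-1,1]^n$.*

**Proof.** We use threshold rounding as in [15], but leave the undecided vertices at their values in $v$. Choose $t$ uniformly in $[0,1]$ and an independent uniform sign $\epsilon$. Set $y_i=\epsilon\operatorname{sgn}\omega_i$ if $\omega_i^2>t$, and $y_i=v_i$ otherwise.

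Consider an edge with $\omega_i^2\ge\omega_j^2$. Its probability of being cut changes by

$$
d=\omega_j^2\,\mathbf 1[\omega_i\omega_j<0]+\tfrac12(\omega_i^2-\omega_j^2)-\pi(v_i,v_j)\,\omega_i^2.
$$

It suffices to prove $d\ge h_v(\omega)_{ij}$. Put $A=(\omega_i-\omega_j)^2/4$ and $B=(\omega_i+\omega_j)^2/4$. Note that $B\ge A$ exactly when $\omega_i\omega_j\ge0$.

Suppose $v_i=v_j$, so that $h_v(\omega)_{ij}=A$. If $B<A$, then $d=A+B\ge A$. If $B\ge A$, then $d=2\sqrt{AB}\ge A$.

Suppose $v_i\ne v_j$, so that $-h_v(\omega)_{ij}=\tau A+B/\tau$. If $B<A$, then $-d=2\sqrt{AB}\le\tau A+B/\tau$. If $B\ge A$, then $-d=A+B$, and

$$
\tau A+B/\tau-(A+B)=\tau B-\tau^2A\ge0. \qquad∎
$$

In matrix form, Lemma 4 shows that every maximum cut $v$ satisfies $L\preceq(1+\sqrt5)D_v$. Here $L$ is the weighted Laplacian, and $D_v$ is the diagonal matrix whose $i$th entry is the weight of the cut edges at $i$.

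Let $\mu(c_1,c_2,c_3)$ be the template that gives masses proportional to $c_1,c_2,c_3$ to the three classes

$$
(\pi(a),\pi(b))=(1,1),\quad(1,0),\quad(0,1),
$$

and is uniform within each class. Its ratio $\mathrm{val}/\mathrm{opt}$ is $(c_1+c_2)/(c_1+c_3)$.

**Lemma 5.** *The template $\mu(1,\tau^2,2\tau)$, whose ratio is $\tau$, is stable. The template $\mu(1,0,1)$, whose ratio is $1/2$, is sign-stable.*

**Proof.** Three operations on kernels preserve validity, sign-validity and the expectations under these templates:

- exchanging the two coordinates in $a$, $b$ and $b'$;
- replacing $a$ by $-a$;
- replacing $(b,b')$ by $(-b,-b')$.

By averaging, we may assume that $Q$ is invariant under all three. Then $Q_a$ depends only on $e=\pi(a)\in\{0,1\}$.

Let $m_\emptyset$, $m_i$ and $m_{ij}$ be the integrals of $1$, $y_i$ and $y_iy_j$ against $\nu$. Since $\nu$ is a signed measure, these moments can be prescribed arbitrarily. By the invariances, an edge $ij$ of class $e$ contributes to (4) its weight times

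$$
E_e(m_\emptyset,m_{ij})+O_e(m_i,m_j),\qquad O_e(s,t)=O_e^+\frac{(s+t)^2}{4}+O_e^-\frac{(s-t)^2}{4},
$$

where $E_e$ is a quadratic form and $O_e^\pm$ are numbers. The diagonal entry at $b$ is $E_e(1,-1)+O_e^-$ if $b$ is cut, and $E_e(1,1)+O_e^+$ otherwise.

*Even moments.* Set all $m_i=0$ and $m_\emptyset=1$. A single edge gives

$$
E_*:=\min\{E_1(1,1),E_1(1,-1)\}\ge0.
$$

A bisection is optimal in the complete graph on $2k$ vertices. It has $k^2$ cut edges and $k(k-1)$ uncut edges. Give $m_{ij}$ the value $-1$ on the uncut edges and the minimizing sign on the cut edges. Letting $k\to\infty$ yields

$$
E_*+E_0(1,-1)\ge0. \tag{18}
$$

Consequently,

$$
E_1(1,-1)+\tau^2E_1(1,1)+2\tau E_0(1,-1)\ge(1-\tau)^2E_*\ge0. \tag{19}
$$

*Odd moments.* Now set $m_\emptyset=0$ and all $m_{ij}=0$. Take the odd cycle $1,2,\dots,k,o,k',\dots,2',1'$, with the optimal cut that misses only the edge $11'$. Put $\lambda=(1-\tau)/(1+\tau)$, and prescribe

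$$
m_j=(-\lambda)^{j-1},\qquad m_{j'}=-m_j,\qquad m_o=0.
$$

The uncut edge contributes $O_0^-$. As $k\to\infty$, the coefficients of $O_1^-$ and $O_1^+$ tend respectively to

$$
\frac{(1+\lambda)^2}{2(1-\lambda^2)}=\frac1{2\tau},\qquad \frac{(1-\lambda)^2}{2(1-\lambda^2)}=\frac\tau2.
$$

Hence $O_1^-+\tau^2O_1^++2\tau O_0^-\ge0$. Adding (19) proves the first assertion.

*Signed weights.* Suppose that $Q$ is sign-valid, and put $d_1=O_1$ and $d_0=-O_0$. On any triangle, the indicators of the edges on which two cuts differ satisfy the triangle inequalities. Each such inequality says that $v$ is optimal for certain weights $\pm1$ on that triangle.

Apply (4), again with zero even moments, to an edge $ij$ of class $e$ and a third vertex $o$ with $v_o=v_i$ and $m_o=0$. This gives

$$
d_e(s,t)\le d_0(s,0)+d_e(0,t)\qquad(s,t\in\mathbb R).
$$

The terms in $t^2$ cancel, so the coefficient of $st$ must vanish. Thus $O_e^+=O_e^-$ for both classes.

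Finally, take a triangle with unit weights and an optimal cut. Put $m_i=1$ at one end of the uncut edge, and set the other moments to zero. Then (4) gives $O_1^-+O_0^-\ge0$. Adding (18) proves the second assertion. ∎

**Theorem 2.** *For maximum cut, $\rho(\Gamma)=(\sqrt5-1)/2$. For every $n\ge2$, an explicit exact $C^\infty$ pair with $P$ coercive and $N=6n+1$ guarantees this ratio. For each $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, no exact pair with $N\le e^{\delta n}$ guarantees $(\sqrt5-1)/2+\varepsilon$.*

**Proof.** We verify Lemma 3 with $\rho=\tau$, using the maps of Lemma 4. If $b$ is a maximum cut and $\omega^*=b/\sqrt n$, then

$$
\langle w,h_v(\omega^*)\rangle=\frac{\tau\,\mathrm{OPT}(w)-f_w(v)}{\tau n}.
$$

So (a) holds with $\ell=n$ and $\kappa=1/(\tau n)\le1$.

For (b), let $\psi_1,\dots,\psi_n$ be unit vectors in $\mathbb R^3$. Put $c_{ij}=\langle\psi_i,\psi_j\rangle$ and $g_{ij}=0.878\,(1-c_{ij})/2$. A random hyperplane separates $\psi_i$ from $\psi_j$ with probability $\arccos(c_{ij})/\pi\ge g_{ij}$, where $\pi$ here denotes the usual constant [14]. Hence $g\in\Pi$.

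At a second-order maximal point we argue as in [11]. Project one standard Gaussian vector onto each tangent plane, multiply the $i$th projection by $b_i$, and move along the resulting geodesics. The expected second derivative of $c_{ij}$ is $2b_ib_j(1+c_{ij}^2)-4c_{ij}$. Therefore

$$
2\sum w_{ij}c_{ij}\le\sum w_{ij}b_ib_j(1+c_{ij}^2)\le2\big(|w|-\mathrm{OPT}(w)\big)-\mathrm{OPT}(w).
$$

It follows that $\langle w,g\rangle\ge0.878\cdot\frac34\,\mathrm{OPT}(w)\ge\tau\,\mathrm{OPT}(w)$. Lemma 3 now gives a pair with $N=2n+(n+1)+3n$ that guarantees $\tau$.

By Theorem 1(ii), the existence of these pairs implies $\rho(\Gamma)\ge\tau$. Averaging (5) over the first template of Lemma 5 gives $\rho(\Gamma)\le\tau$. The last assertion is Theorem 1(ii). ∎

Written out, the map (6) for maximum cut is

$$
p_{ij}=(1-\|\omega\|^4)\left[X_{ij}+\frac{(\omega_i-\omega_j)^2}{4}-X_{ij}\frac{\omega_i^2+\omega_j^2}{2\tau}\right]+0.439\,\|\omega\|^4\big(1-\langle\psi_i,\psi_j\rangle\big),
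$$

where $X_{ij}=u_{i,1}^2u_{j,-1}^2+u_{i,-1}^2u_{j,1}^2$. Formula (7) makes it unconstrained. The two rounding procedures above turn any point of the product of spheres into a random cut of expected weight at least $\langle w,p\rangle$.

This function relies on the nonnegativity of the weights. A method that is exact for arbitrary objectives cannot do so, and the next result shows what is lost.

**Theorem 3.** *For each $\varepsilon>0$ there is $\delta>0$ such that the following statements hold for all large $n$ and every balanced cut $v$.*

*(i) Let $N\le e^{\delta n}$, and suppose that $(p,P)$ satisfies the exactness condition for all real edge weights. Then some nonnegative instance has $f_w(v)<(\frac12+\varepsilon)\mathrm{OPT}(w)$, and $z_v$ is second-order stationary for it for all sufficiently large $\sigma$.*

*(ii) For any fixed set of at most $e^{\delta n}$ cuts, some nonnegative instance has $f_w(v)<(\frac12+\varepsilon)\mathrm{OPT}(w)$, although no cut in the set is better than $v$.*

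**Proof.** (i) The cone of real edge weights for which $v$ is optimal is finitely generated. It is pointed, because the cut polytope is full-dimensional. Choose a linear functional $\Lambda$ so large on its generators that $F_{w,\Lambda(w)}\ge-\mathrm{OPT}(w)$ for each generator, and hence on the whole cone. Then

$$
H(w)=\Lambda(w)\nabla^2P(z_v)-\nabla^2\langle w,p\rangle(z_v)
$$

is positive semidefinite on that cone. Apply the second part of Proposition 1 with $\mu(1,0,1)$. For the resulting instance, $z_v$ is second-order stationary whenever $\sigma\ge\Lambda(w)$.

(ii) Apply the same proposition to the diagonal matrix $H(w)$ with entries $f_w(v)-f_w(y)$, where $y$ ranges over the given set. ∎

## 6. Conclusions

For every problem of the form (P), the worst-case quality of the second-order stationary points of an exact $C^2$ penalty function affine in the weights is governed by one constant. Polynomially many variables approach it, and subexponentially many do not exceed it. For maximum cut the constant is $(\sqrt5-1)/2$, which lies strictly between the guarantees of discrete local search and of inexact relaxation.

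The results concern stationary points, not running times or basins of attraction. The poor points are shown to be local minimizers only under the nondegeneracy hypothesis of Theorem 1(iii). The general construction is an existence result, whereas the one for maximum cut is explicit. Functions that fail to be $C^2$ at their solutions, such as those of [1,2], and functions that depend nonlinearly on the weights are outside the scope of the lower bounds. It remains open to evaluate $\rho(\Gamma)$ for other basic problems, such as maximum directed cut and maximum 2-satisfiability.
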